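# Enforcing Part-Whole Relationships without Hallucination in Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Top-down connections can silence the parts that do not belong to a recognized whole. A network that does this may also hallucinate, settling on one whole when the stimulus favors another. We determine exactly when this can be avoided. We consider symmetric threshold-linear networks with any number of hidden neurons, in which the stimulus enters only through the neurons representing parts. Each whole is scored by the summed evidence for its parts. A network that activates precisely the parts of the best whole, for almost every positive stimulus and initial condition, exists if and only if the wholes are the bases of a matroid. The obstruction is robust. For any other family of wholes, a network without self-connections on its part neurons must either miss parts of the best whole or let other parts respond at up to half the strength of the largest input, or more. Feedback that amplifies without suppressing can identify the best whole in every family. Both constructions have versions in which the number of hidden neurons is the extension complexity of the family.

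&nbsp;

One proposed function of top-down connections is to make perception conform to stored knowledge. In the interactive activation model of reading, words support their own letters and thereby help to suppress the others [14]. Jain, Zhigulin, and Seung [9] made this idea precise in a symmetric threshold-linear network. They found conditions under which a detected whole silences all foreign parts (enforcement) and activates all of its own (completion). They also met a difficulty. With strong feedback, the network had stable states that were almost unrelated to the stimulus. They suggested tuning the parameters to the edge of the enforcement regime.

Is this difficulty a defect of one architecture, or the price of enforcement? We show that the answer depends only on the combinatorics of the wholes. If they are the bases of a matroid, a modification of the network of [9] finds the best whole, enforces it, and completes it, from every initial condition. If they are not, no symmetric network driven through its part neurons can do so, however many hidden neurons it has.

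The theory of permitted and forbidden sets describes which groups of neurons can be stably coactive for some input [7]. It has been used to store overlapping groups [19], to encode neural codes [4], and to analyze pattern completion under uniform input [5]. Here we ask whether the active group is the right one for the given input. Networks that select the $k$ largest of their initial activities [11], and circuits for linear programming [18], are early positive results of this kind. The closest negative results known to us bound the size of a network. They rely on a complexity assumption [3], or on a monotone or input-convex feedforward architecture [8]. Our impossibility results hold at every size. They parallel the classical fact that matroids are the families on which the greedy algorithm is optimal [6], although a recurrent network need not follow any particular algorithm.

## 1 Network model

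There are $n$ parts. A whole is a nonempty set $S_a$ of parts, with indicator vector $\xi^a$. We assume that every part lies in some whole, and that no whole contains another. A subset of a whole is called a *fragment*.

Each part has a P-neuron. The remaining neurons, called hidden, may be arbitrary in number and connectivity. The vector $x\ge0$ of all activities obeys

$$\dot x+x=[Kx+b+(B,0)]^+. \tag{1}$$

The biases $b$ are constant, and the stimulus $B\in\mathbb R^n$ reaches only the P-neurons. The matrix $K$ is symmetric, except in Section A.5. As in [9], P-neurons have no self-connections.

The score of a set $R$ of parts is $B(R)=\sum_{i\in R}B_i$. We write $h(B)$ for the best score of a whole, and $\|B\|=\max_i|B_i|$. A steady state has *leak* $\epsilon\ge0$ and *error* $\delta\ge0$ if there is a fragment $R$ such that

$$P_i>0\ \text{ on }R,\qquad P_i\le\epsilon\|B\|\ \text{ off }R,\qquad B(R)\ge h(B)-\delta\|B\|. \tag{2}$$

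A network has leak $\epsilon$ and error $\delta$ if it converges to such a state for almost every $B>0$ and almost every initial condition. It is *perfect* if $\epsilon=\delta=0$. The active P-neurons of a perfect network are exactly the parts of the best whole. Allowing arbitrary initial conditions expresses the demand that earlier stimuli should not mislead the network.

The wholes are the bases of a *matroid* if, whenever $I$ and $J$ are fragments with $|J|>|I|$, some part of $J\setminus I$ can be added to $I$ to give a fragment [16]. Examples are the $k$-element subsets of a set and the spanning trees of a graph. The main result is that

> **a perfect network exists if and only if the wholes are the bases of a matroid.**

Necessity is Theorem 1 of the Appendix, and sufficiency is Theorem 5.

## 2 Enforcement leads to hallucination

A silent neuron tells the rest of the network nothing about its input, except that the input is below threshold. Suppose that a strong part $i$ competes with two parts $j$ and $j'$ that support each other. Neither of the two should win alone, so each must have a high threshold. But then both stay silent when they are presented together, even though their combined evidence is decisive.

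Hidden neurons might seem to offer a way out, because they could adjust the thresholds or store estimates of the suppressed inputs. The Appendix shows that a state of lowest energy is nevertheless trapped. Every family other than a matroid contains a competition of the kind just described, and it forces

$$2\epsilon+3\delta\ge1. \tag{3}$$

The constants do not depend on the number of parts, wholes, or neurons. If one part competes with $q$ mutually compatible parts, a network without error needs a leak of at least $1-1/q$. For comparison, a leak of one is obtained with no feedback at all.

The hallucinations are severe when the wholes are well separated. Suppose that any two wholes share fewer than $t$ parts, and that each has at least $t$. Then every network that enforces them has a stable state in which just $t$ displayed parts of one whole mask everything outside that whole, even at nearly equal strength (Theorem 2).

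Two further results show that the difficulty is not an artifact of our assumptions. The first does not involve scores. If the set of active parts is determined by the stimulus alone, then the sets that occur must be connected by steps that add at most one part and remove at most one (Theorem 3). The second drops symmetry. If recognition is represented by asymptotically stable steady states, exact recognition still requires a matroid (Theorem 4).

## 3 Perfect recognition of matroids

Suppose that the wholes are the bases of a matroid, so that they have a common size $k$. Introduce a W-neuron for each whole, and let

$$\dot W_a+W_a=\Big[\gamma\sum_{i\in S_a}P_i-\sigma\sum_{i\notin S_a}P_i-\sum_{b\ne a}\alpha_{ab}W_b\Big]^+, \tag{4}$$

$$\dot P_i+P_i=\Big[\gamma\sum_{a:\,i\in S_a}W_a-\sigma\sum_{a:\,i\notin S_a}W_a+B_i\Big]^+. \tag{5}$$

The interlayer connections are those of [9]. There are no lateral connections among parts, and the lateral interaction between wholes is

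$$\alpha_{ab}=1-(\gamma+\sigma)^2\,|S_a\setminus S_b|. \tag{6}$$

Thus similar wholes compete most strongly, as in networks for sparse coding [17]. The network is perfect when $\gamma,\sigma>0$ and

$$k\gamma^2+(n-k)\sigma^2<1\le k\gamma^2+\gamma\sigma. \tag{7}$$

Both inequalities can be satisfied strictly by taking $\sigma=\gamma/n$ and choosing $\gamma$ suitably.

The W layer is not winner-take-all, and the network has no forbidden sets. Some runners-up remain active. Their feedback holds the threshold of each silent part at exactly the level at which that part ought to enter the best whole.

For instance, let the wholes be the three pairs of three parts, with $\gamma=2/3$ and $\sigma=1/6$. The stimulus $(3,2,1)$ gives $P=(27,22,0)$, $W_{12}=31.2$, $W_{13}=4.8$, and $W_{23}=0$. The net input to the third P-neuron is $-1$. It reaches threshold precisely when $B_3$ overtakes $B_2$.

## 4 Amplification in place of suppression

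If top-down inhibition is removed, a network of the same form can identify the best whole $S_a$ in any family. For any prescribed gain $\Gamma>0$, it can be made to converge to

$$P=B+\Gamma\,h(B)\,\xi^a \tag{8}$$

whenever the best whole is unique (Theorem 6). Foreign parts stay at their feedforward level. For $\Gamma\ge1$, the threshold $\|B\|$ separates them from the parts of the best whole.

Neither construction needs a neuron for every whole. The *extension complexity* of the family is the least number of inequalities in a linear program whose feasible set projects onto the convex hull of the $\xi^a$ [20]. That many hidden neurons suffice for perfect recognition of a matroid. For any family, they suffice to produce (8) to any desired accuracy (Theorem 7).

For example, the spanning trees of a graph on $v$ vertices can be recognized perfectly with $O(v^3)$ hidden neurons, using the formulation of [12]. Or suppose that the wholes are generated by a hierarchy, in which each compound feature is assembled from simpler ones by one of several rules, and no derivation uses a part twice. By the formulation of [13], amplification then needs only one hidden neuron per rule, at any depth.

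## 5 Example: word recognition

In the interactive activation model, a part is a letter in a position, and a whole is a word of fixed length. If the words form a matroid, any letter of one word can be replaced by the letter that another word has in the same position. So the lexicon must contain every combination of the letters allowed in the individual positions. Conversely, such a lexicon is a matroid. Perfect recognition is therefore possible only when spelling places no constraints between positions.

Take the lexicon consisting of MOON and NORM. The initial M competes with the three letters N, R, and M of the second word. Theorem 1 gives $3\epsilon+4\delta\ge2$, so a network that makes no errors has a leak of at least $2/3$.

Theorem 3 applies to every lexicon that is not connected by changes of a single letter. Suppose that a network always enforces and completes a word, and that each word is perceived on a set of stimuli of positive measure. Then its response must sometimes depend on its initial condition. No tuning that preserves these properties can remove the multistability.

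## 6 Discussion

In a matroid with distinct inputs, a part belongs to the best whole exactly when it is not spanned by the parts with larger inputs. Raising the evidence for one part therefore never brings a different part into the best whole. This is the gross substitutes property of economics [10]. Contextual support is the opposite effect, and it is a principal reason for introducing wholes. Our results say that a family in which context can decide the outcome in this way cannot be enforced perfectly on the neurons that carry the evidence.

The assumptions point to the alternatives. Feedback can amplify, as in Section 4. The evidence can be carried by a separate population that is not silenced. Or the network can be reset before each stimulus, a possibility that our theorems do not address.

The negative results concern the worst case, and do not estimate how often natural stimuli cause errors. The positive results use finely tuned synapses, which may be large in the compact networks. We have not determined the least possible leak for each family, only that it is zero for matroids and between $1/2$ and $1$ otherwise.

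## A Appendix: Ground states and silent neurons

For symmetric $K$, define the energy

$$E(x;B)=\tfrac12x^T(\mathrm{Id}-K)x-b\cdot x-B\cdot P.$$

With $g=\nabla E$, Eq. (1) reads $\dot x=-r$, where $r=\min(x,g)$ componentwise. The steady states are the points with $x\ge0$, $g\ge0$, and $x\cdot g=0$. A *ground state* is a global minimum of $E$ on the nonnegative orthant. Neighborhoods of states are taken within this orthant. We write $e_j$ for a coordinate vector, $\mathbf 1_I$ for the indicator of $I$, and $I+j$ for $I\cup\{j\}$.

We use three standard facts about polyhedra.

- A quadratic function bounded below on a nonempty polyhedron attains its minimum (Frank–Wolfe).
- The distance to a nonempty polyhedron is at most a constant times the largest violation of its defining constraints (Hoffman).
- The minimizer of a strictly convex quadratic under linear inequalities is a Lipschitz, piecewise linear function of their right-hand sides, on the set where they are feasible.

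### A.1 Convergence

The following lemma adapts familiar arguments for projected gradient dynamics [1].

**Lemma 1.** *Fix the stimulus.*

*(a) The energy is nonincreasing, and takes finitely many values on steady states.*

*(b) Let $x^*$ be a local minimum. Trajectories that start sufficiently near $x^*$ stay in any prescribed neighborhood of it, and converge to steady states of the same energy.*

*(c) If $E$ is convex and has a ground state, every trajectory converges to a ground state.*

*Proof.* Since $x\ge0$, we have $-\dot E=g\cdot r\ge|r|^2$. For a set $N$ of neurons, let $Y_N$ be the polyhedron of steady states with $x=0$ on $N$ and $g=0$ off $N$. For $y,y'\in Y_N$,

$$E(y)-E(y')=\tfrac12\big(g(y)+g(y')\big)\cdot(y-y')=0.$$

This proves (a).

Let $X_N$ be the closed set where $r=x$ on $N$ and $r=g$ off $N$. Every $x$ near $x^*$ lies in some $X_N$ that contains $x^*$, and then $x^*\in Y_N$. Hoffman's bound gives $y\in Y_N$ with $|x-y|=O(|r|)$. Hence

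$$0\le E(x)-E(x^*)=g(x)\cdot(x-y)+O(|r|^2)=\sum_{l\in N}g_lr_l+O(|r|^2)\le -H\dot E$$

for a constant $H$. The excess energy $u=E(x)-E(x^*)$ therefore decays exponentially. While it is positive, $|\dot x|\le\sqrt{-\dot u}\le-2\sqrt H\,\frac{d}{dt}\sqrt u$. So the path has length at most $2\sqrt{Hu(0)}$, which proves (b).

For (c), let $x^*$ be a ground state. Componentwise, $r(g+x)=r^2+gx$ and $rx^*\le gx^*$. Thus

$$\frac{d}{dt}\Big(E+\tfrac12|x-x^*|^2\Big)\le-g\cdot(x-x^*)\le-\big(E(x)-E(x^*)\big).$$

The trajectory is bounded and accumulates at a ground state. Now apply (b). ∎

Call a network *convergent* if, for almost every $B>0$, almost every trajectory converges. For such a $B$, the energy is bounded below. Otherwise an open set of trajectories would start below the energy of every steady state. Therefore

$$V(B)=-\inf_{x\ge0}E(x;B)$$

is finite for almost every $B>0$. It is convex and nondecreasing, so it is finite and continuous on all of $\mathbb R^n$. Ground states exist for every $B$, and their P-activities are subgradients of $V$.

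Lemma 1(b) has a consequence that we use repeatedly. For a given stimulus, any property held by the limits of almost all trajectories is held by some ground state.

### A.2 What silent neurons can detect

The next two lemmas concern convergent symmetric networks.

**Lemma 2.** *If a ground state for $B$ has $P_j>0$, then for all $s\ge0$,*

$$V(B+se_j)\ge V(B)+sP_j+s^2/2.$$

*Proof.* Here $g_j=0$ and $K_{jj}=0$. Increasing both $P_j$ and $B_j$ by $s$ changes the energy by $s^2/2-s(P_j+s)$. ∎

**Lemma 3.** *Let $L$ be a set of parts. Suppose that $V(B+t_je_j)=V(B)$, with $t_j>0$, for each $j\in L$. Let $B'=B+\sum_{j\in L}s_je_j$, where $s_j<t_j$. Under the stimulus $B'$, a nonempty open set of initial conditions leads to steady states with $P_j=0$ for all $j\in L$.*

*Proof.* Let $x$ be a ground state for $B$. Its energy under $B+t_je_j$ is $-V(B)-t_jP_j$, which cannot be less than $-V(B)$. So $P_j=0$, and $x$ is also a ground state for $B+t_je_j$. It follows that $g_j(x;B)\ge t_j$, and hence $g_j(x;B')>0$ for every $j\in L$.

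Take $y$ near $x$, and let $y^0$ be obtained by setting its coordinates in $L$ to zero. Since these derivatives remain positive near $x$,

$$E(y;B')\ge E(y^0;B')=E(y^0;B)\ge E(x;B)=E(x;B').$$

So $x$ is a local minimum for $B'$. By Lemma 1(b), nearby trajectories converge to nearby steady states. These have $g_j>0$, and therefore $P_j=0$, for $j\in L$. ∎

### A.3 Limits on enforcement

A pair of fragments $(I,J)$ is *blocked* if $I+j$ is not a fragment for any $j\in J\setminus I$. Its *type* is $(p,q)=(|I\setminus J|,|J\setminus I|)$.

**Lemma 4.** *If the wholes are not the bases of a matroid, there is a blocked pair of type $(1,2)$.*

*Proof.* Among blocked pairs with $|J|>|I|$, choose one with least $p$. Clearly $p\ge1$, so pick $i\in I\setminus J$. By minimality, $(I-i,J)$ is not blocked, and $I-i+j$ is a fragment for some $j\in J\setminus I$. Applying minimality again gives a fragment $I-i+j+j'$, with $j'\in J\setminus I$ and $j'\ne j$. Together with $I$, it forms the required pair. ∎

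**Theorem 1.** *Suppose that a symmetric network (1) has leak $\epsilon$ and error $\delta$. Then every blocked pair of type $(p,q)$ satisfies*

$$q(1-\epsilon-\delta)\le p+\delta.$$

*In particular, (3) holds unless the wholes are the bases of a matroid.*

*Proof.* We may assume $\epsilon+\delta<1$. Fix $0<t<1-\epsilon-\delta$, and take $\eta>0$ so small that

$$s_1=1-\delta-(n+1)\eta>t+\epsilon.$$

Put $L=J\setminus I$. Call a stimulus good if almost every trajectory converges to a state satisfying (2). By Fubini's theorem, we can choose $B$ with the following properties:

- $1-\eta<B_i<1$ on $I$, and $0<B_i<\eta$ off $I$;
- $B+se_j$ is good for each $j\in L$ and almost every $s>0$;
- $B'=B+t\mathbf 1_L$ is good.

Fix $j\in L$, and let $v(s)=V(B+se_j)$. For $0<s<s_1$, the stimulus $B+se_j$ has norm at most one. A fragment containing $j$ omits some part of $I$, so its score is at most

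$$B(I)-(1-\eta)+n\eta+s<B(I)-\delta.$$

Such a fragment cannot be the set $R$ in (2). Thus, for almost every $s\in(0,s_1)$, some ground state has $P_j\le\epsilon$. Consequently $v'\le\epsilon$ almost everywhere on this interval.

Let $s_0$ be the largest $s\in[0,s_1]$ with $v(s)=v(0)$. On $(s_0,s_1)$ we have $v'>0$, so Lemma 2 gives $v''\ge1$ almost everywhere. The increase of the monotone function $v'$ is at least the integral of its derivative. Hence $s_1-s_0\le\epsilon$, and so $s_0>t$.

This holds for each $j\in L$, so Lemma 3 applies to $B'$. An open set of trajectories ends with all of $L$ silent. Since $B'$ is good, one of these limits satisfies (2), with $R$ disjoint from $L$. As $\|B'\|\le1$,

$$|I|+n\eta\ge B'(R)\ge B'(J)-\delta\ge(1-\eta)|I\cap J|+qt-\delta.$$

Let $\eta\to0$, and then $t\to1-\epsilon-\delta$. The last assertion follows from Lemma 4. ∎

The next theorem assumes only enforcement, and nothing about accuracy.

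**Theorem 2.** *Suppose that every whole has at least $t$ parts, and that any two share fewer than $t$. Suppose that a symmetric network converges, for almost every $B>0$ and initial condition, to a state whose active parts form a fragment. Then there are a whole $S$ and a $t$-element set $I\subseteq S$ with the following property. For every stimulus equal to $\mathbf 1_I$ on $S$ and less than one off $S$, a nonempty open set of initial conditions leads to states in which all parts outside $S$ are silent.*

*Proof.* Define $V_S$ like $V$, but with $P$ constrained to vanish off $S$. This function is continuous and nondecreasing, and depends only on the inputs to $S$. By hypothesis $V=\max_SV_S$ for almost every $B>0$, and hence for all $B\ge0$.

Choose $S$ and a $t$-element set $I\subseteq S$ to maximize $V_S(\mathbf 1_I)$. For $j\notin S$, the set $I+j$ meets every whole in at most $t$ parts. Therefore

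$$V(\mathbf 1_I+e_j)\le V_S(\mathbf 1_I)\le V(\mathbf 1_I).$$

Equality holds by monotonicity. Apply Lemma 3, with $L$ the complement of $S$. ∎

### A.4 Multistability

**Theorem 3.** *Suppose that for almost every $B>0$ there is a set $R(B)$ such that almost every trajectory of a symmetric network converges to a state whose active parts are $R(B)$. Consider the sets that occur for a positive measure of stimuli. Any two of them are joined by a chain of such sets, in which each step adds at most one part and removes at most one.*

*Proof.* Almost everywhere, $R(B)$ is the support of $\nabla V(B)$. By the Tarski–Seidenberg theorem, $V$ is semialgebraic. So the positive orthant has a finite partition into smooth cells, such that on each open cell $V$ is smooth and $\nabla V$ has constant support. Label each open cell by this support.

Sets of codimension two do not disconnect the orthant. It therefore suffices to consider labels $S$ and $T$ on the two sides of a smooth piece of wall, and to prove $|T\setminus S|\le1$. The same argument then applies with $S$ and $T$ interchanged.

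Let $\nu$ be the unit normal pointing to the $T$ side, and let $l\in T\setminus S$. Lemma 2 and continuity give $V(B+se_l)\ge V(B)+s^2/2$ for every $B$ on the wall. On the $S$ side, $\partial_lV=0$. So $\nu_l$ cannot be negative. Nor can it vanish on an open piece of the wall, since that piece would contain segments parallel to $e_l$ along which $V$ is constant. Thus $\nu_l>0$ on a dense open subset of the wall.

Suppose that $T\setminus S$ contains distinct parts $j$ and $j'$. Choose a wall point $B^*$ at which $\nu_j,\nu_{j'}>0$, and put $u=e_j/\nu_j$ and $u'=e_{j'}/\nu_{j'}$. Take a small $s>0$, and any $B$ sufficiently near $B^*-\frac34s(u+u')$. The segments from $B$ to $B+su$ and to $B+su'$ lie on the $S$ side, so $V$ is constant on them. But $B'=B+\frac9{10}s(u+u')$ lies on the $T$ side.

By Lemma 3, an open set of trajectories under $B'$ ends with $P_j=0$. This happens for an open set of $B'$, contradicting $R(B')=T$. ∎

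### A.5 Asymmetric synapses

**Theorem 4.** *Let $K$ be arbitrary. Suppose that for almost every $B>0$ there is an asymptotically stable steady state, and that the active parts of every such state form a best whole. Then the wholes are the bases of a matroid.*

*Proof.* Otherwise, take a blocked pair of type $(1,2)$, with $J\setminus I=\{j,j'\}$. Let $(B_j,B_{j'})$ range over the square $(0.4,0.6)^2$. Fix the other inputs within a small $\eta$ of $\mathbf 1_I$, in such a way that the hypothesis holds almost everywhere in the square.

A whole containing exactly one of $j,j'$ omits a part of $I$, and is never best. The best score of a whole containing neither is $|I|+O(n\eta)$. The best score of a whole containing both is $|I|-1+B_j+B_{j'}$, plus a constant of size $O(n\eta)$. So a line $B_j+B_{j'}=1+O(n\eta)$ divides the square. Below it the best whole contains neither part, and above it both.

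Delete the neurons $j$ and $j'$. The steady states of the reduced network do not depend on $(B_j,B_{j'})$, and form finitely many polyhedra $Y$. For each $Y$, consider the pairs $(B_j,B_{j'})$ at which some point of $Y$ gives nonpositive net input to both deleted neurons. These pairs form a polyhedron, whose boundary has measure zero.

Take a pair below the line that satisfies the hypothesis and avoids these boundaries. An asymptotically stable state $x$ has $P_j=P_{j'}=0$, and lies in some $Y$. Because the pair is interior, some $x'\in Y$ makes both net inputs strictly negative. The segment from $x$ to $x'$ consists of steady states of the full network. Since $x$ is isolated, $x=x'$.

It follows that $x$ is also an isolated steady state of the reduced network, and there are only finitely many of these. Moreover, $x$ remains asymptotically stable throughout the open quadrant of pairs for which both net inputs are negative, because the vector field near $x$ is unchanged. By hypothesis, this quadrant contains no point of the square above the line.

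Finitely many such quadrants cover almost all of the square below the line. Their closures therefore cover the dividing segment, and one closure contains two distinct points of it. It then contains their coordinatewise maximum, which lies in the square and above the line. This is a contradiction. ∎

### A.6 Networks with one neuron per whole

Put $v_a=(\gamma+\sigma)\xi^a-\sigma\mathbf 1$. For $c>0$, consider the symmetric network with energy

$$E=\tfrac12\Big|P-\sum_aW_av_a\Big|^2+\frac c2\Big(\sum_aW_a\Big)^2-B\cdot P. \tag{9}$$

Write $C=P-\sum_aW_av_a$ and $w=\sum_aW_a$. The energy is convex, so a nonnegative state is a ground state exactly when

$$C\ge B,\qquad P\cdot(C-B)=0,\qquad cw\ge v_a\cdot C,\qquad W_a(cw-v_a\cdot C)=0 \tag{10}$$

for all $a$. All ground states have the same $C$ and $w$, because (9) is a strictly convex function of $(C,w)$ plus a linear term. Below we also index wholes by their sets of parts.

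**Theorem 5.** *Suppose that the wholes are the bases of a matroid, and that $\gamma,\sigma>0$ satisfy (7). Let $B\ge0$ be nonzero, with a unique best whole $S$. Then every trajectory of (4)–(6) converges to a state whose active parts are exactly $S$.*

*Proof.* Set $c=1-k\gamma^2-(n-k)\sigma^2$. Then $|v_a|^2+c=1$ and $v_a\cdot v_b+c=\alpha_{ab}$, so the network has the energy (9). With $d=\gamma-(n-k)\sigma$, condition (7) says that $0<c\le\sigma d$. In particular $d>0$.

For $j\notin S$, there are parts $i\in S$ such that $S-i+j$ is a whole. Let $\pi(j)$ be one with the smallest input, and put $S_j=S-\pi(j)+j$. Define

$$C_i=B_i\quad(i\in S),\qquad C_j=B_{\pi(j)}\quad(j\notin S).$$

This vector of exchange thresholds is familiar in matroid theory; compare [2]. Uniqueness of $S$ gives $C_j>B_j$ for $j\notin S$.

No single exchange increases the $C$-score of $S$. In a matroid, this implies that $S$ has maximum $C$-score [16]. Each $S_j$ has the same $C$-score as $S$. Hence $v_a\cdot C$ attains its maximum $\mu$ at $S$ and at every $S_j$. Since $B(S)\ge\|B\|$,

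$$\mu=\gamma B(S)-\sigma\sum_{j\notin S}C_j\ge d\,\|B\|.$$

Put $w=\mu/c$, so that $\sigma w\ge\|B\|$. Define

$$W_{S_j}=\frac{\sigma w-C_j}{\gamma+\sigma},\qquad W_S=w-\sum_{j\notin S}W_{S_j},$$

and let the other W-neurons be silent. Then $W_{S_j}\ge0$, and

$$(\gamma+\sigma)W_S\ge(d+\sigma)w. \tag{11}$$

Set $P=C+\sum_aW_av_a$. A part $j\notin S$ belongs to $S_j$ and to none of the other wholes used, so

$$P_j=C_j+(\gamma+\sigma)W_{S_j}-\sigma w=0.$$

For $i\in S$, inequality (11) gives

$$P_i\ge B_i+(\gamma+\sigma)W_S-\sigma w\ge B_i+dw>0. \tag{12}$$

Thus (10) holds, and we have a ground state.

Any other ground state has the same $C$ and $w$. For $j\notin S$, the inequality $C_j>B_j$ forces $P_j=0$, and therefore

$$(\gamma+\sigma)\sum_{a:\,j\in S_a}W_a=\sigma w-C_j\le\sigma w.$$

Every whole other than $S$ contains such a $j$. Summing over $j$ gives (11) again, and hence (12). Lemma 1(c) completes the proof. ∎

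The theorem includes completion, since parts of $S$ with $B_i=0$ are active.

**Theorem 6.** *For any family of wholes, take $\sigma=0$, $\gamma=1$, and $c=1/\Gamma$ in (9). If $B>0$ has a unique best whole, every trajectory converges to a state satisfying (8).*

*Proof.* Let $S$ be the best whole. Conditions (10) hold with $C=B$, $W_S=w=\Gamma h(B)$, and all other W-neurons silent. Every ground state has this $C$ and $w$, and by (10) it activates no other whole. So the ground state is unique, and Lemma 1(c) applies. ∎

### A.7 Networks with fewer hidden neurons

Suppose that the cone generated by the vectors $(\xi^a,1)$ is

$$\{(Mz,\tau\cdot z):\ z\in\mathbb R^m,\ z\ge0,\ Dz=0\}. \tag{13}$$

This is the homogeneous slack form of an extended formulation. When there are at least two wholes, the least possible $m$ is the extension complexity [20].

We impose $Dz=0$ by a quadratic penalty. The point to be proved is that a finite penalty moves no decision boundary. The argument uses the idea of exact regularization of linear programs [15].

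**Theorem 7.** *Assume (13).*

*(a) If the wholes are the bases of a matroid, there is a perfect symmetric network with $m$ hidden neurons.*

*(b) For any family and any $\Gamma,\eta>0$, there is a symmetric network with $m$ hidden neurons whose limiting activity satisfies (8) to within $\eta\|B\|$ in each coordinate, for almost every $B>0$.*

*In both cases the conclusion holds for every initial condition.*

*Proof.* We first choose a reference network of the form (9). Let $B>0$ have a unique best whole $S$.

For (a), use Theorem 5 with strict inequalities in (7). In the ground state constructed there, the $n+1$ activities $P_i$ $(i\in S)$, $W_S$, and $W_{S_j}$ $(j\notin S)$ are all at least a fixed positive multiple of $\|B\|$.

For (b), take $\gamma=1$, $c=1/\Gamma$, and $\sigma$ slightly negative. Then (10) holds with $C=B$, $W_S=w=\Gamma v_S\cdot B$, and $P=B+wv_S$. This satisfies (8) to within $\eta\|B\|/2$ if $|\sigma|$ is small enough. The $n+1$ activities $P_1,\dots,P_n,W_S$ are again at least a fixed positive multiple of $\|B\|$.

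We next pass to the dual problem. For an energy $\frac12|Gx|^2-\beta\cdot x$, quadratic programming duality gives

$$-\min_{x\ge0}E=\min\{\tfrac12|u|^2:\ G^Tu\ge\beta\},$$

provided that the right side is feasible. The optimal $u$ equals $Gx$ at every ground state. For the reference network, this says that $V(B)$ is the minimum of

$$f(p)=\tfrac12|C|^2+\frac{\mu^2}{2c},\qquad p=(C,\mu),$$

subject to $C\ge B$ and $\mu\ge v_a\cdot C$ for all $a$. The minimizer $p^*(B)$ is piecewise linear, Lipschitz, and positively homogeneous.

Convexity of $f$ and conditions (10) give, for every feasible $p$,

$$f(p)-f(p^*)\ge\sum_iP_i(C_i-B_i)+\sum_aW_a(\mu-v_a\cdot C),$$

where $P$ and $W$ are the activities just described. Every term on the right is nonnegative. The $n+1$ distinguished activities multiply affine functions that vanish at $p^*$ and have linearly independent gradients. In case (a), independence follows because

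$$(v_S-v_{S_j})\cdot C=(\gamma+\sigma)(C_{\pi(j)}-C_j).$$

Only finitely many such systems of gradients occur. So there is a constant $\kappa>0$, independent of $B$, such that

$$f(p)-f(p^*)\ge\kappa\,\|B\|\,|p-p^*|. \tag{14}$$

Now put $U=(\gamma+\sigma)M-\sigma\mathbf 1\tau^T$. The compact network has hidden activities $z$ and the convex energy

$$E_\Lambda=\tfrac12|P-Uz|^2+\frac c2(\tau\cdot z)^2+\frac\Lambda2|Dz|^2-B\cdot P.$$

Its dual problem is to minimize $f(p)+|y|^2/(2\Lambda)$, subject to $C\ge B$ and $D^Ty\ge U^TC-\mu\tau$. By Farkas' lemma and (13), such a $y$ exists exactly when $\mu\ge v_a\cdot C$ for all $a$. The feasible set for $p$ is therefore unchanged.

Let $\psi(p)$ be the least feasible value of $|y|^2/2$. It is convex. The minimizing $y$ is Lipschitz and positively homogeneous in $p$, so

$$|\psi(p)-\psi(p')|\le H(|p|+|p'|)\,|p-p'| \tag{15}$$

for a constant $H$. Since $|p^*|=O(\|B\|)$, inequalities (14) and (15) show that $p^*$ is a local minimum of $f+\psi/\Lambda$ once $\Lambda$ exceeds a constant independent of $B$. By strict convexity, it is the unique global minimum.

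Thus the compact network has the same vector $C$ as the reference network. Its value function is

$$V_\Lambda(B)=V(B)+\psi(p^*(B))/\Lambda.$$

Differentiating, and using (15), we find that for almost every $B>0$ the ground-state P-activities of the two networks differ by $O(\|B\|/\Lambda)$. For large $\Lambda$ this proves (b). In case (a), it shows that all parts of $S$ remain active. The parts $j\notin S$ remain exactly silent, because $C_j>B_j$. Convergence follows from Lemma 1(c). ∎

Finally, one may take $z$ in (13) to be the vector of slacks in the facet inequalities of the cone. Then $z$ is determined by $Uz$, $\tau\cdot z$, and $Dz$. For almost every $B>0$, the network of Theorem 7(a) then has a unique steady state, which is globally asymptotically stable. So the converse of Theorem 4 also holds.
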